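# Approximate Fund Separation under Stochastic Dominance of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider markets with finitely many assets and scenarios, and with returns in $[0,1]$. We ask how many funds are needed so that every long-only reference portfolio is stochastically dominated in order $s$, up to an error $\varepsilon$, by a combination of the funds. For each fixed integer $s\ge2$ we prove that $\exp(O(\varepsilon^{-1/(2s-2)}))$ long-only funds suffice in every such market. We show that in the worst case the exponent $1/(2s-2)$ cannot be reduced, even with a riskless asset and unlimited short sales of assets and funds. For dominance of infinite order the worst-case number of funds is $\exp(\Theta(\log^3(1/\varepsilon)))$, with or without short sales.

KEYWORDS: Portfolio optimization, stochastic dominance, mutual funds, short sales, utility functions.

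## 1 Introduction

Much of the influence of the mean–variance model of Markowitz [14] is due to *fund separation*. As Tobin [19] observed, all mean–variance investors can be served by two funds, however many assets are traded. For general risk-averse investors exact separation is exceptional. It requires special utility functions [5] or special return distributions [16]; see [17] for continuous time.

Dentcheva and Ruszczyński [6] replaced the mean–risk trade-off by the constraint that the portfolio return stochastically dominate a reference return. They proved that the multiplier of this constraint is a utility function. In their experiment, four reference indexes built from one basket produced four different utility functions of intricate shape. This raises the question of what remains of fund separation in their model: how many funds serve all reference portfolios at once?

Whether a given set of assets suffices for all risk averters is tested statistically in [1], and the loss from using few assets is estimated in [2]. Approximation by one risky fund is studied in [8] for hyperbolic risk aversion, under conditions on the market. Closest in spirit is [10], which bounds the size of a list of solutions that is nearly optimal for all symmetric monotone norms. Those bounds grow with the dimension, and the solutions are not combined. We know of no published determination of the worst-case number of funds.

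In this paper we study this number for discrete returns in $[0,1]$, with an error $\varepsilon$ measured by utility functions of slope at most one. For dominance of a finite order $s\ge2$, its logarithm is of order $\varepsilon^{-1/(2s-2)}$ without short sales, and equals $\varepsilon^{-1/(2s-2)+o(1)}$ with unlimited short sales. For the infinite order it is of order $\log^3(1/\varepsilon)$ in both cases.

For $s=2$ and $s=\infty$ the upper bounds follow from familiar entropy estimates (cf. [4, 9]). For $3\le s<\infty$, uniform approximation of utility functions gives only the exponent $1/s$, and we improve it by using the convexity of the portfolio set. Our main results are the lower bounds with short sales. Counting different optimal portfolios cannot prove them, because a space of small dimension contains very many portfolios. We construct markets in which the unconstrained optimal portfolios of very many similar investors are linearly independent in a robust way.

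## 2 The fund selection problem

A *market* consists of returns $R_1,\dots,R_n$ with values in $[0,1]$, defined on finitely many scenarios. The numbers of assets and scenarios, and the probabilities, are arbitrary. We write $R(x)=\sum_jR_jx_j$ and

$$\bar X=\Big\{x\in\mathbb R^n:\sum_jx_j=1\Big\},\qquad X=\{x\in\bar X:x\ge0\}.$$

Any other polyhedral set of portfolios with returns in $[0,1]$ reduces to $X$: its return vectors form a polytope, whose vertices can be treated as assets.

For an integer $s\ge2$, let $\mathcal U_s$ be the set of concave nondecreasing functions $u:\mathbb R\to\mathbb R$, Lipschitz with constant 1, whose restrictions to $[0,1]$ are $s$ times continuously differentiable and satisfy

$$(-1)^{j+1}u^{(j)}\ge0,\qquad j=1,\dots,s.$$

Derivatives at 0 and 1 are one-sided. We set $\mathcal U_\infty=\bigcap_s\mathcal U_s$. All these sets are convex. The class $\mathcal U_2$ describes risk-averse investors, and $\mathcal U_3$ those who are also prudent.

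We write $V\succeq_{s,\varepsilon}Y$ if

$$\mathbb E[u(V)]\ge\mathbb E[u(Y)]-\varepsilon\quad\text{for all }u\in\mathcal U_s.$$

For $s=2$ this is the usual system of shortfall inequalities, relaxed by $\varepsilon$:

$$\mathbb E[(\eta-V)_+]\le\mathbb E[(\eta-Y)_+]+\varepsilon\quad\text{for all }\eta\in\mathbb R.$$

Indeed, each function $-(\eta-\cdot)_+$ is a uniform limit of elements of $\mathcal U_2$. Conversely, on a bounded interval every $u\in\mathcal U_2$ is, up to a constant, an integral of these functions with respect to a measure of mass at most one.

The dominance-constrained problem, introduced in [6] for $s=2$, is

$$\max\ \mathbb E[R(x)]\quad\text{subject to}\quad R(x)\succeq_{s,0}Y,\quad x\in X.\tag{1}$$

We call a set of portfolios *$(s,\varepsilon)$-spanning* if for every $\bar z\in X$ it contains $x$ with $R(x)\succeq_{s,\varepsilon}R(\bar z)$. Taking for $\bar z$ a solution of (1), we see that such a set contains an $\varepsilon$-feasible and $\varepsilon$-optimal portfolio for every feasible problem (1), whatever the reference return $Y$.

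We study two numbers.

- $k_s(\varepsilon)$ is the least $k$ such that every market has funds $z^1,\dots,z^k\in X$ whose convex hull is $(s,\varepsilon)$-spanning.
- $\bar k_s(\varepsilon)$ is the least $k$ such that every market has funds $z^1,\dots,z^k\in\bar X$ whose affine hull is $(s,\varepsilon)$-spanning.

In the second definition both the funds and their clients may sell short without limit. Clearly, $\bar k_s(\varepsilon)\le k_s(\varepsilon)$. We put

$$\Phi_s(\varepsilon)=\varepsilon^{-1/(2s-2)}\quad(s<\infty),\qquad\Phi_\infty(\varepsilon)=\log^3(1/\varepsilon).$$

The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $\varepsilon$ or on the market.

## 3 Construction of the funds

We use the following theorem of Birman and Solomyak [3]. For an integer $r\ge2$ and $0<\delta\le1$, a fixed ball of the Sobolev space $W_1^r(0,1)$ can be split into at most $\exp(C\delta^{-1/r})$ parts of diameter at most $\delta$ in the uniform norm.

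Let $\mathcal G_r$ be the set of $g\in C^r[0,1]$ such that $g(1)=0$, $|g'|\le1$, and $(-1)^jg^{(j)}\ge0$ for $j=1,\dots,r$.

**Proposition 1** *For $r\ge2$ and every $\delta>0$, the set $\mathcal G_r$ can be split into at most $\exp(C\delta^{-1/r})$ parts of uniform diameter at most $\delta$, where $C$ depends only on $r$.*

**Proof.** For $2\le j\le r-1$ the function $|g^{(j)}|$ is nonincreasing, so $(y/2)|g^{(j)}(y)|\le|g^{(j-1)}(y/2)|$. Hence $|g^{(j)}(y)|\le Cy^{1-j}$ for $1\le j\le r-1$. Also, $\int_h^{2h}|g^{(r)}|\le|g^{(r-1)}(h)|$. Thus for $h=2^{-m}$, $m\ge1$, the functions

$$y\mapsto\big(g(h+hy)-g(2h)\big)/h,\qquad y\in[0,1],$$

lie in a fixed ball of $W_1^r(0,1)$ and have values in $[0,1]$.

Split them into parts of diameter at most $\delta_m=2^{m/2}\delta/3$. No splitting is needed if $\delta_m\ge1$. The common refinement of the induced partitions of $\mathcal G_r$ has parts of diameter at most $\sum_m2^{-m}\delta_m\le\delta$. The logarithm of their number is at most $C\sum_m\delta_m^{-1/r}\le C\delta^{-1/r}$. □

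We now group investors so that the marginal utility of each is an approximate supergradient for the others in the group.

**Proposition 2** *Let $2\le s\le\infty$ and $\varepsilon=2^{-J}$, where $J\ge1$ is an integer. Then $\mathcal U_s$ can be split into at most $\exp(C\Phi_s(\varepsilon))$ groups, with $C$ depending only on $s$, so that any $u,w$ in one group satisfy*

$$\int_z^y\big(w'(y)-u'(\xi)\big)\,d\xi\le2\varepsilon,\qquad0\le z\le y\le1.\tag{2}$$

**Proof.** We distinguish three cases.

*Case 1: $s=2$.* Since $u(1)-u\in\mathcal G_2$, Proposition 1 gives groups in which $u-u(1)$ and $w-w(1)$ differ by at most $\varepsilon$ on $[0,1]$. Then

$$w'(y)(y-z)\le w(y)-w(z)\le u(y)-u(z)+2\varepsilon,$$

which is (2).

*Case 2: $s=\infty$.* By Bernstein's theorem [20, Ch. IV], a function which is nonnegative on $[0,1]$ together with all its derivatives equals its Taylor series at 0 on $[0,1)$. Thus, for $0<h\le1$,

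$$u'(h(1-y))=\sum_{m\ge0}c_my^m,\qquad c_m\ge0,\quad\sum_mc_m\le1.$$

For $h=1,2^{-1},\dots,2^{-J}$ record $c_0,\dots,c_{J+1}$, rounded down to multiples of $\varepsilon/8$. There are at most $\exp(CJ^3)$ possible records. Using $y\in[0,1/2]$, we see that equal records imply $|u'-w'|\le\varepsilon/2$ on $[\varepsilon/2,1]$. Hence $u-u(1)$ and $w-w(1)$ differ by at most $\varepsilon$ on $[0,1]$, and we conclude as in Case 1.

*Case 3: $3\le s<\infty$.* Now $|u''|$ is nonincreasing, and so $|u''(y)|\le1/y$. For $j=-J,\dots,J$, let $\eta_j$ be the least multiple of $\varepsilon$ in $[0,1]$ at which $|u''|\le2^j$, and let $\eta_j=1$ if there is none. Then

$$\eta_J\le\eta_{J-1}\le\dots\le\eta_{-J},\qquad\eta_j\le\min(1,2^{-j}).$$

Record all $\eta_j$, and all $u'(\eta_j)$ rounded down to multiples of $\varepsilon/2$. This gives at most $\exp(CJ^2)$ possibilities.

Consider an interval $[\eta_j,\eta_{j-1}]$ of length $h_j>0$, and put $\tau_j=(2^j\varepsilon)^{1/2}\in[\varepsilon,1]$. The function

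$$y\mapsto\frac{u'(\eta_j+h_jy)-u'(\eta_{j-1})}{2^jh_j}$$

belongs to $\mathcal G_{s-1}$. Record its part in the partition of Proposition 1 with $\delta=\tau_j/(2^{j+1}h_j)$. Since $2^jh_j\le\min(2^j,2)$, the logarithm of the total number of records is at most

$$CJ^2+C\sum_j\big(2^{-|j|}/\varepsilon\big)^{1/(2s-2)}\le C\Phi_s(\varepsilon).$$

Let $u$ and $w$ have equal records. If $y\le\eta_J$, then $y\le\varepsilon$ and (2) is immediate. If $y>\eta_{-J}$, then $|u''|\le\varepsilon$ on $[\eta_{-J},1]$. Thus $w'(y)\le w'(\eta_{-J})\le u'(y)+2\varepsilon$, and (2) follows.

Otherwise $y\in(\eta_j,\eta_{j-1}]$ for some $j$, and the records give $w'(y)\le u'(y)+\tau_j$. As $|u''|>2^{j-1}$ on $[0,\eta_{j-1}-\varepsilon]$, we have

$$u'(\xi)\ge u'(y)+2^{j-1}(y-\varepsilon-\xi)_+,\qquad0\le\xi\le y.$$

The integral in (2) is therefore at most $\tau_j\varepsilon+2^{-j}\tau_j^2\le2\varepsilon$. □

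**Theorem 1** *For every $2\le s\le\infty$ there is $C$ such that $\log k_s(\varepsilon)\le C\Phi_s(\varepsilon)$ for $0<\varepsilon\le1/2$.*

**Proof.** It is enough to obtain the error $2\varepsilon$ for $\varepsilon=2^{-J}$. Fix a group from Proposition 2 and let $g(y)$, $y\in[0,1]$, be the supremum of $w'(y)$ over the group. For each member $u$,

$$u(z)\le u(y)+g(y)(z-y)+2\varepsilon,\qquad y,z\in[0,1].\tag{3}$$

For $z\le y$ this follows from (2), and for $z\ge y$ from concavity and $g\ge u'$.

Extend the nonincreasing function $g$ to $\mathbb R$ by the constants $g(0)$ and $g(1)$, and let $v$ be its primitive, which is concave. By passing to one-sided limits in $y$, we see that (3) remains true with any supergradient of $v$ at $y$ in place of $g(y)$.

The fund of the group is a maximizer $\hat z$ of $\mathbb E[v(R(x))]$ over $X$. By the optimality conditions [15, Thms. 23.8, 23.9, 27.4], supergradients $\mu\in\partial v(R(\hat z))$ can be chosen in each scenario so that $\mathbb E[\mu(R(x)-R(\hat z))]\le0$ for all $x\in X$. Then (3) gives

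$$\mathbb E[u(R(x))]\le\mathbb E[u(R(\hat z))]+2\varepsilon$$

for all $x\in X$ and all $u$ in the group.

Let $z^1,\dots,z^k$ be the funds of all groups, and let $\bar z\in X$. The vectors

$$\big(\mathbb E[u(R(\bar z))]-\mathbb E[u(R(z^l))]\big)_{l=1}^k,\qquad u\in\mathcal U_s,$$

form a convex set disjoint from $(2\varepsilon,\infty)^k$. By separation, there are $\lambda_l\ge0$ with sum 1 such that

$$\sum_l\lambda_l\mathbb E[u(R(z^l))]\ge\mathbb E[u(R(\bar z))]-2\varepsilon\quad\text{for all }u\in\mathcal U_s.$$

Concavity yields $R(\sum_l\lambda_lz^l)\succeq_{s,2\varepsilon}R(\bar z)$. □

## 4 Markets with prescribed optimality conditions

For the lower bounds we take a finite set $I$ of investors and create one risky asset for each. Asset $i$ is to be optimal for investor $i$. With short sales this requires the exact equations $\mathbb E[u_i'(R_i)(R_j-R_i)]=0$ for all $i,j$. In this section we reduce them to one matrix identity.

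Fix $0<a\le1/800$ and let

$$u_*(y)=a^2\log(a^2+y),\qquad y\in[0,1].$$

A concave $u\in C^1[0,1]$ is *admissible* if $|u'-u_*'|\le a^4$. Then $a^2/3\le u'\le2$. We extend admissible functions to $\mathbb R$ affinely, with slopes $u'(0)$ and $u'(1)$. Every other concave extension is smaller, and would only increase the losses found below. Define

$$D_u(y,z)=u(y)+u'(y)(z-y)-u(z)\ge0.$$

For $y,z\in[0,1]$ and $\rho=(a^2+z)/(a^2+y)$ we have

$$\big|D_u(y,z)-a^2(\rho-1-\log\rho)\big|\le2a^4|z-y|.$$

Substitution shows that every admissible $u$ satisfies

$$D_u(a^2,\tfrac12)\ge\tfrac15,\qquad D_u(y,z)\le2a\ \text{ for all other pairs }y,z\in\{a^2,a,\tfrac12\},\tag{4}$$

$$D_u(y,z)\ge a^2/400\quad\text{if }y\in\{a^2,2a^2\},\ z\in\mathbb R,\ |z-y|\ge a^2/4.\tag{5}$$

For the other pairs in (4) we used $a^2\le\rho\le1/a$. In (5), convexity in $z$ reduces the claim to $\rho=1\pm\frac18$ and $\rho=1\pm\frac1{12}$.

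Fix an admissible *base function* $u_0$, and let $\Xi=\{a^2,2a^2,a,\frac12\}$. Every nonnegative measure $\nu$ on the finite set $\Xi^I$ defines a matrix

$$B(\nu)_{ij}=\int D_{u_0}(\xi_i,\xi_j)\,\nu(d\xi),\qquad i,j\in I.$$

We call it a *mixture* of mass $\nu(\Xi^I)$.

Next, fix distinct points $\theta_1,\dots,\theta_K\in(a,\frac14]$ and put $\Theta=\Xi\cup\{\theta_1,\dots,\theta_K\}\cup\{\frac34,1\}$. A family $\mathcal V$ of admissible functions *interpolates with tolerance* $\sigma\in(0,a]$ if, whenever

$$y_\theta\in[0,1],\qquad|y_\theta-\theta|\le\sigma,\qquad|m_\theta-u_0'(\theta)|\le\sigma\qquad(\theta\in\Theta),$$

some $u\in\mathcal V$ satisfies $u'(y_\theta)=m_\theta$ for all $\theta\in\Theta$.

In the next two propositions we assume that such a family is given, together with vectors $b(i)\in[0,1]^K$, $i\in I$. We set

$$Q_{ij}=\frac1{2K}\sum_{l=1}^K\big(b_l(i)-b_l(j)\big)^2.$$

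The constants $c$ in both propositions are absolute.

**Proposition 3** *Let $\nu$ have mass at most $W$, where $W\ge1$, and let $Z=Q-B(\nu)$. There exist a market with returns $R_j$, $j\in I$, and a riskless return $R_0$, functions $u_i\in\mathcal V$, and $\alpha\ge c(a\sigma/W)^2$ such that, for all $i\in I$ and $x\in\bar X$,*

$$\mathbb E[u_i(R_i)]-\mathbb E[u_i(R(x))]=\alpha\sum_{j\in I}Z_{ij}x_j+\mathbb E\big[D_{u_i}(R_i,R(x))\big].\tag{6}$$

*The distribution of $(R_j)_{j\in I}$ is bounded from below by the measure $\alpha\nu$. If $Z=0$, the market is free of arbitrage.*

**Proof.** Put $\tau=\sigma/(22W)$ and $R_0=7/8$. We list four kinds of scenarios $\xi=(\xi_j)_{j\in I}$, with masses to be normalized later, and prescribe the values $u_i'(\xi_i)$. The *contribution* of a scenario to the pair $(i,j)$ is its mass times $u_i'(\xi_i)(\xi_j-\xi_i)$.

(a) For $l=1,\dots,K$ take $\xi_j=\theta_l+\tau b_l(j)$, with mass $1/(Ku_0'(\theta_l))$. Prescribe $u_i'(\xi_i)=u_0'(\theta_l)(1+\tau b_l(i))$. The total contribution is

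$$\frac\tau K\sum_l(1+\tau b_l(i))(b_l(j)-b_l(i))=\varphi_1(j)-\varphi_1(i)-\tau^2Q_{ij},$$

where $\varphi_1(j)=K^{-1}\sum_l\big(\tau b_l(j)+\tau^2b_l(j)^2/2\big)$.

(b) Take the scenarios of $\Xi^I$ with masses $\tau^2\nu$, and prescribe $u_i'=u_0'$ on $\Xi$. They contribute

$$\tau^2B(\nu)_{ij}+\varphi_2(j)-\varphi_2(i),\qquad\varphi_2(j)=\tau^2\int\big(u_0(\xi_j)-u_0(0)\big)\,\nu(d\xi).$$

(c) The function $\varphi=\varphi_1+\varphi_2$ satisfies $|\varphi|\le2\tau+\tau^2W\le3\tau$. Take $\xi_j=\frac34-\varphi(j)$, with mass $1/u_0'(\frac34)$, and prescribe $u_i'(\xi_i)=u_0'(\frac34)$. The contribution is $\varphi(i)-\varphi(j)$. Thus (a)–(c) together contribute $-\tau^2Z_{ij}$.

(d) Let $H_i$ be the contribution of (a)–(c) to the pair $(i,0)$, where $\xi_0=7/8$. Put $H=1-K^{-1}\sum_l\theta_l\in[\frac34,1]$. Summing over the three kinds of scenarios gives $|H_i-H|\le3\tau+2\tau+3\tau$. Take $\xi_j=1$ for all $j\in I$, with mass $8H/u_0'(1)$, and prescribe $u_i'(1)=u_0'(1)H_i/H$. This contributes $-H_i$ to $(i,0)$ and nothing to the other pairs.

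For each $i$ we have prescribed one value of $u_i'$ near each $\theta\in\Theta$. The points and the values deviate from $\theta$ and $u_0'(\theta)$ by at most $22\tau\le\sigma$. Hence suitable $u_i\in\mathcal V$ exist.

All returns lie in $[0,1]$, and the total mass $m$ is at most $31/a^2$. Dividing the masses by $m$ and setting $\alpha=\tau^2/m$, we obtain

$$\mathbb E[u_i'(R_i)(R_j-R_i)]=-\alpha Z_{ij},\qquad\mathbb E[u_i'(R_i)(R_0-R_i)]=0.$$

This implies (6). The bound on the distribution follows from (b). If $Z=0$, all assets have the same mean under the measure with positive density proportional to $u_i'(R_i)$, which excludes arbitrage. □

Let $N$ denote the matrix with zeros on the diagonal and ones elsewhere.

**Proposition 4** *Assume that $Q-\delta N$ is a mixture of mass at most $W$, where $0<\delta\le1\le W$. Then there exist an arbitrage-free market with a riskless asset, and functions $u_i\in\mathcal V$, with the following property. For any $k\le|I|/2$ funds in $\bar X$ there is $i\in I$ such that every $x$ in their affine hull satisfies*

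$$\mathbb E[u_i(R_i)]-\mathbb E[u_i(R(x))]\ge c\,\delta\,(a^3\sigma/W)^2.\tag{7}$$

**Proof.** Let $\pi$ be the uniform distribution on $\{a^2,2a^2\}^I$. Then $B(\pi)=\kappa N$, where

$$\kappa=\tfrac14a^2\big(u_0'(a^2)-u_0'(2a^2)\big)\in[a^2/25,\,a^2].$$

Hence $Q=B(\nu)$ for a measure $\nu\ge(\delta/\kappa)\pi$ of mass at most $26W/a^2$. Apply Proposition 3. We get $Z=0$ and $\alpha\ge c(a^3\sigma/W)^2$.

The risky parts of the funds span a subspace $F\subset\mathbb R^I$ of dimension at most $|I|/2$. The unit vectors satisfy $\sum_i\operatorname{dist}(e_i,F)^2=|I|-\dim F$. Choose $i$ with $\operatorname{dist}(e_i,F)^2\ge1/2$.

Let $x$ be in the affine hull of the funds. Under $\pi$, the difference $\Delta=R(x)-R_i$ equals a constant plus $\frac12a^2\sum_{j\in I}(x-e_i)_j\zeta_j$, with independent symmetric signs $\zeta_j$. Therefore

$$\mathbb E_\pi[\Delta^2]\ge a^4/8,\qquad\mathbb E_\pi[\Delta^4]\le3\big(\mathbb E_\pi[\Delta^2]\big)^2.$$

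The Paley–Zygmund inequality, applied to $\Delta^2$, gives $\pi\{|\Delta|\ge a^2/4\}\ge1/12$. By (5) and (6), the left side of (7) is at least

$$\alpha\cdot\frac\delta\kappa\cdot\frac1{12}\cdot\frac{a^2}{400}\ge\frac{\alpha\delta}{4800}.\qquad\square$$

## 5 Decomposition into rectangles

We now develop a way to recognize mixtures. A *rectangle* is the indicator matrix $\mathbf 1_{A\times A'}$ of a product of subsets of $I$. A matrix has *weight at most $W$* if it is a nonnegative combination of rectangles with coefficients summing to at most $W$. Bounds on weights add under sums, and multiply under the entrywise product $\circ$. These decompositions, and the two random constructions that follow, come from communication complexity [12, 7].

For a function $f$ on $I$, let $N_f$ be the indicator matrix of $f(i)\ne f(j)$. It has weight at most 4. Indeed, $N_f=4\,\mathbb E[\mathbf 1_{A\times A^c}]$, where $A$ is the preimage of a uniformly random subset of $f(I)$. In particular, $N$ has weight at most 4.

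For an integer $q\ge1$, let $H_f$ have entries 1 where $f(i)=f(j)$, and $1/q$ elsewhere. It has weight at most $q$. To see this, color the values of $f$ independently and uniformly with $q$ colors. The indicator of equal colors is a sum of $q$ rectangles, and its mean is $H_f$.

**Proposition 5** *Let $S$ have zero diagonal and weight at most $W$. Put*

$$\beta=\frac{50aW}{1-400a}\le100aW.$$

*Then, for every admissible base function, $S+\beta N$ is a mixture of mass at most $10W$.*

**Proof.** Every rectangle $\mathbf 1_{A\times A'}$ occurring in $S$ has $A\cap A'=\emptyset$. Associate with it the scenario $\xi$ equal to $a^2$ on $A$, to $\frac12$ on $A'$, and to $a$ elsewhere. By (4), the matrix

$$D_{u_0}(\xi_i,\xi_j)\big/D_{u_0}(a^2,\tfrac12)$$

equals $\mathbf 1_{A\times A'}$ plus five rectangles with zero diagonal and coefficients in $[0,10a]$. Consequently, there is a matrix $E$, with zero diagonal and weight at most $50aW$, such that $S+E$ is a mixture of mass at most $5W$.

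The complement of a rectangle is a sum of two rectangles. Hence

$$S_1=50aW\,N-E=N\circ\big(50aW\,\mathbf 1_{I\times I}-E\big)$$

has zero diagonal and weight at most $400aW$.

We repeat the construction, with $S_0=S$ and $W_m=(400a)^mW$. We obtain matrices $S_m$ of weight at most $W_m$, and mixtures $S_m+E_m$ of mass at most $5W_m$, such that $E_m+S_{m+1}=50aW_mN$. Since $400a\le1/2$, the corresponding measures on $\Xi^I$ have a sum of mass at most $10W$. Its mixture is

$$\sum_{m\ge0}(S_m+E_m)=S+50a\sum_{m\ge0}W_mN=S+\beta N.\qquad\square$$

The point of the next result is that the weight does not depend on $|I|$.

**Proposition 6** *Let $f_1,\dots,f_L$ be functions on $I$. Assume that for any $i\ne j$ we have $f_l(i)\ne f_l(j)$ for at least $L/4$ indices $l$. Then*

$$S=\frac1L\sum_{l=1}^LN_{f_l}-\frac18N$$

*has weight at most $W_L=2^{L(L+4)}$.*

**Proof.** Let $q=2^{L+3}$. Below, $\Gamma$ and $\Lambda$ range over subsets of $\{1,\dots,L\}$ with at least $L/4$ elements. Let $P_\Gamma$ be the entrywise product of the matrices $N_{f_l}$, $l\in\Gamma$, and $H_{f_l}$, $l\notin\Gamma$. It has zero diagonal and weight at most $q^L$.

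For $i\ne j$, let $\Lambda=\{l:f_l(i)\ne f_l(j)\}$. The entry $(i,j)$ of $P_\Gamma$ is $q^{-|\Lambda\setminus\Gamma|}$ if $\Gamma\subset\Lambda$, and 0 otherwise. Define recursively

$$c_\Lambda=\frac{|\Lambda|}L-\frac18-\sum_{\Gamma\subsetneq\Lambda}c_\Gamma\,q^{-|\Lambda\setminus\Gamma|}.$$

By induction $0\le c_\Lambda\le1$, because the last sum lies between 0 and $2^L/q=1/8$. The recursion says exactly that $S=\sum_\Gamma c_\Gamma P_\Gamma$. The weight is at most $2^Lq^L=W_L$. □

## 6 Dominance of finite order

In this section $2\le s<\infty$, $u_0=u_*$, and $\theta_l=\frac18+\frac l{8K}$. Let $\mathcal V$ be a neighborhood of $u_*$ in $C^s[0,1]$. The derivatives of $u_*$ alternate strictly in sign. After shrinking $\mathcal V$, we may therefore assume that every $u\in\mathcal V$ is admissible and satisfies $u/2\in\mathcal U_s$. We perturb $u_*$ by bumps, as in classical entropy estimates [11].

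**Proposition 7** *The family $\mathcal V$ interpolates with tolerance $\sigma=cK^{-(s-1)}$, where $c$ depends only on $s$, $a$ and $\mathcal V$.*

**Proof.** The points of $\Theta$ are at least $h=a^2/K$ apart. If $c$ is small, then $\sigma\le h/4$, and the points $y_\theta$ are at least $h/2$ apart. Take a smooth $\psi$ with $\psi(0)=1$ and support in $(-\frac14,\frac14)$. Set $u(0)=u_*(0)$ and

$$u'(y)=u_*'(y)+\sum_{\theta\in\Theta}\big(m_\theta-u_*'(y_\theta)\big)\,\psi\big((y-y_\theta)/h\big).$$

The bumps have disjoint supports, so $u'(y_\theta)=m_\theta$. Their coefficients are at most $(1+a^{-2})\sigma$ in absolute value. Thus $\|u-u_*\|_{C^s}\le C\sigma K^{s-1}$, and $u\in\mathcal V$ if $c$ is small. □

We also use the Gilbert–Varshamov bound [13]. For every positive multiple $L$ of 8 there is a linear code $\mathcal C_L\subset\mathbb F_2^L$, of dimension at least $L/8$, in which every nonzero word has at least $L/4$ nonzero entries.

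**Theorem 2** *Let $2\le s<\infty$ and $0<\gamma<1/(2s-2)$. There is $a>0$ such that, for every neighborhood $\mathcal V$ as above and all sufficiently small $\varepsilon$, some arbitrage-free market with a riskless asset has the following property. For any $k\le\exp(\varepsilon^{-\gamma})$ funds in $\bar X$ there exist $u\in\mathcal V$ and an asset $i$ such that*

$$\mathbb E[u(R(x))]<\mathbb E[u(R_i)]-2\varepsilon$$

*for all $x$ in the affine hull of the funds. Consequently,*

$$\log\bar k_s(\varepsilon)=\varepsilon^{-1/(2s-2)+o(1)}\quad\text{as }\varepsilon\downarrow0.\tag{8}$$

**Proof.** Choose a multiple $L$ of 8 so large that

$$\gamma'=\frac{\log(L/8)}{\log(16L^{2s-2})}>\gamma.$$

Put $a=1/(1600W_L)$. Let $\beta$ be given by Proposition 5 for $W=W_L$, and let $\lambda=\frac18-\beta$. Then $\frac1{16}\le\lambda\le\frac18$. Constants below may depend on $s$, $L$ and $\mathcal V$.

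For $d\ge1$, let $I$ be the $d$-fold tensor power of $\mathcal C_L$. Its elements are binary arrays indexed by $\{1,\dots,L\}^d$, all of whose axis-parallel lines belong to $\mathcal C_L$. Its dimension is $(\dim\mathcal C_L)^d$, so $\log_2|I|\ge(L/8)^d$. Put $K=L^d$, and let $b(i)\in\{0,1\}^K$ be the array $i$ itself.

For $\omega\in\{1,\dots,L\}^m$, let $i_\omega$ be the subarray of $i$ whose first $m$ indices equal $\omega$. Let $N_\omega$ be the indicator matrix of $i_\omega\ne j_\omega$.

Suppose that $m<d$ and $i_\omega\ne j_\omega$. Then some line of $i_\omega-j_\omega$ in direction $m+1$ is a nonzero word of $\mathcal C_L$. Hence $i_{\omega l}\ne j_{\omega l}$ for at least $L/4$ values of $l$. We can thus apply Propositions 6 and 5 on the set $\{i_\omega:i\in I\}$. Composing the resulting scenarios with the map $i\mapsto i_\omega$, we find that

$$\frac1L\sum_{l=1}^LN_{\omega l}-\lambda N_\omega$$

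is a mixture on $I$ of mass at most $10W_L$.

Let $A_m$ be the average of $N_\omega$ over all $\omega$ of length $m$. Then $A_{m+1}-\lambda A_m$ is a mixture of mass at most $10W_L$. Moreover, $A_0=N$ and $A_d=2Q$. Therefore

$$Q-\tfrac12\lambda^dN=\tfrac12\sum_{m=0}^{d-1}\lambda^{d-1-m}(A_{m+1}-\lambda A_m)$$

is a mixture of mass at most $10W_L$, for every $d$.

Propositions 4 and 7 now give a market in which any $k\le|I|/2$ funds leave some investor with a loss of at least

$$c\,16^{-d}K^{-(2s-2)}=c\,(16L^{2s-2})^{-d}.$$

Take the largest $d$ for which this exceeds $2\varepsilon$. Then $(L/8)^d\ge c\varepsilon^{-\gamma'}$, and so $|I|/2\ge\exp(\varepsilon^{-\gamma})$ for small $\varepsilon$. This proves the first assertion.

Since $u/2\in\mathcal U_s$, the affine hull of the funds is not $(s,\varepsilon)$-spanning. Thus $\log\bar k_s(\varepsilon)\ge\varepsilon^{-\gamma}$. As $\gamma$ was arbitrary, Theorem 1 yields (8). □

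For $s=3$, a small neighborhood $\mathcal V$ contains only functions with decreasing absolute risk aversion, because $-u_*''/u_*'$ has a strictly negative derivative. Hence the exponent remains $1/4$ if $\mathcal U_3$ is restricted to such investors.

Without short sales no decomposition is needed, and we obtain the exact order.

**Theorem 3** *For $2\le s<\infty$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-1/(2s-2)}\le\log k_s(\varepsilon)\le C\varepsilon^{-1/(2s-2)},$$

*with constants depending only on $s$.*

**Proof.** The upper bound is Theorem 1. For the lower bound take $a=1/800$, $I=\mathcal C_K$, $b(i)=i$ and $\nu=0$ in Proposition 3, and delete the riskless asset. Then $Z_{ij}\ge1/8$ for $i\ne j$. Proposition 7 gives $\alpha\ge cK^{-(2s-2)}$. Let $K$ be the largest multiple of 8 for which this bound exceeds $32\varepsilon$.

Suppose that $x^i\in X$ and $R(x^i)\succeq_{s,\varepsilon}R_i$. By (6), $\alpha(1-x^i_i)/8\le2\varepsilon$, so $x_i^i>1/2$. The matrix with rows $x^i$, $i\in I$, is strictly diagonally dominant, and hence nonsingular. If all its rows are combinations of $k$ funds, then $k\ge|I|\ge2^{K/8}$. □

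## 7 Dominance of infinite order

Functions in $\mathcal U_\infty$ are analytic on $(0,1)$ and cannot be perturbed by bumps. We use instead a few interpolation points, each carrying many binary digits.

**Theorem 4** *For all sufficiently small $\varepsilon$,*

$$c\log^3(1/\varepsilon)\le\log\bar k_\infty(\varepsilon)\le\log k_\infty(\varepsilon)\le C\log^3(1/\varepsilon).$$

*The lower bound already holds for arbitrage-free markets with a riskless asset, and for utility functions which on $[0,1]$ are finite nonnegative combinations of the functions $\log(\theta+y)$, $\theta>0$.*

**Proof.** By Theorem 1, only the lower bound remains. For an integer $M\ge4$ put

$$K=M^2,\qquad I=\{1,\dots,2^M\}^K,\qquad b_l(i)=2^{-M}i_l,$$

$$\theta_l=\tfrac14e^{-l/M},\qquad a=\frac1{200K(16^M+16)},\qquad\omega=\frac{a^6}{2|\Theta|}.$$

Let $\mathcal V$ consist of the functions

$$u_*(y)+\sum_{\theta\in\Theta}(\omega+t_\theta)\log(\theta+y),\qquad|t_\theta|\le\omega,$$

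and let $u_0$ correspond to $t=0$. Since $\min\Theta=a^2$, every $u\in\mathcal V$ is admissible, and $u/2\in\mathcal U_\infty$.

We first verify interpolation. The equations $u'(y_\theta)=m_\theta$ read

$$\sum_{\vartheta\in\Theta}\frac{t_\vartheta}{y_\theta+\vartheta}=m_\theta-u_0'(y_\theta),\qquad\theta\in\Theta.\tag{9}$$

The inverse of the Cauchy matrix $G=(1/(\theta+\vartheta))$ has the entries (see [18])

$$\frac{4\theta\vartheta}{\theta+\vartheta}\,\Pi_\theta\Pi_\vartheta,\qquad\Pi_\theta=\prod_{\eta\in\Theta\setminus\{\theta\}}\frac{\theta+\eta}{\theta-\eta}.$$

Consecutive points of $\Theta$ have ratio at least $e^{1/M}$. Hence

$$\log|\Pi_\theta|\le2\sum_{j\ge1}\log\coth\frac j{2M}\le4M\int_0^\infty\log\coth y\,dy\le CM.$$

Thus $\|G^{-1}\|_\infty\le e^{CM}$.

The entries of the matrix in (9) differ from those of $G$ by at most $\sigma/a^4$. The right sides are at most $3\sigma/a^2$ in absolute value, because $|u_0''|\le2/a^2$. The numbers $1/a$, $1/\omega$ and $|\Theta|$ are at most $e^{CM}$. Take $\sigma=e^{-C'M}$, with a sufficiently large absolute constant $C'$. Then the matrix in (9) has an inverse of norm at most $2\|G^{-1}\|_\infty$, and the solution satisfies $|t_\theta|\le\omega$. So $\mathcal V$ interpolates with tolerance $\sigma$.

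Next we decompose $Q$. Let $N_l$ be the indicator matrix of $i_l\ne j_l$, and let $N_{<l}$ indicate that $i$ and $j$ differ in one of the first $l-1$ coordinates. Let $P_l$ have the entries $(i_l-j_l)^2$. With $\delta_0=4^{-M}/(2K)$ we have

$$Q-\delta_0N=\delta_0\sum_{l=1}^K(P_l-N_l)+\delta_0\sum_{l=2}^KN_l\circ N_{<l}.$$

Each $P_l-N_l$ is a combination of $4^M$ rectangles with coefficients in $[0,4^M]$. Each $N_l\circ N_{<l}$ has weight at most 16. Hence $Q-\delta_0N$ has weight at most $W=\delta_0K(16^M+16)$.

Our choice of $a$ gives $100aW=\delta_0/2$. By Proposition 5, $Q-\delta N$ is a mixture of mass at most $10W$ for some $\delta\in[\delta_0/2,\delta_0]$. Since $1/\delta$ and $W$ are at most $e^{CM}$, Proposition 4 gives a market in which any $k\le2^{M^3-1}$ funds leave some investor with a loss of at least $e^{-CM}$. It remains to take the largest $M$ with $e^{-CM}>2\varepsilon$. □

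These results also quantify the closing observation of [6] that the right utility function is hard to guess. The groups of Proposition 2 do not depend on the market. Thus $O(\Phi_s(\varepsilon))$ binary digits of information about $u\in\mathcal U_s$ always suffice to select an $\varepsilon$-optimal portfolio in $X$. The markets of Theorems 3 and 4 show that this order is necessary, since $m$ digits distinguish at most $2^m$ portfolios.

All our lower bounds concern the worst case, and a particular basket of assets may need far fewer funds. For finite $s$ we have shown that short sales do not change the exponent. We have not decided whether they can reduce the logarithm of the number of funds by more than a constant factor.
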